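\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{A short proof for the studentized permutation test in group sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a group sequential trial, the stopping boundaries can be computed by permuting the data within stages. Xu, M\"utze, Konietschke and Friede justified this by showing that the permutation distribution of the vector of Welch statistics has the classical multivariate normal limit, whether or not the null hypothesis holds. This paper gives a short proof of their theorem under the same assumptions. In each stage we sort the data, sort an independent sample from the mixture of the two arms, and apply the same random permutation to both. One mean-square estimate then handles the numerators, the denominators and the conditioning on the data. No limit theorem for permutations or triangular arrays is needed: the ordinary central limit theorem and law of large numbers suffice. We also derive the level and consistency of the test, with two corrections to the original statement.
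\end{abstract}

\section{Introduction}

A group sequential design allows a clinical trial to stop at one of several interim analyses. Its boundaries usually rest on a multivariate normal approximation to the successive test statistics; see \citet{JT}. When few patients are available this approximation can be poor, and permutation methods offer another way to set the boundaries.

A permutation test for equal means is asymptotically valid for two different distributions provided that its statistic is studentized; see \citet{Janssen} and \citet{CR}. \citet{Xu} carried this principle over to group sequential designs by permuting within stages. Their main theorem says that the resulting permutation distribution converges to the null limit of the classical design. Their proof combines the permutation central limit theorem of \citet{CR}, a theorem on permutation empirical processes from \citet{VW}, and a conditional version of the Cram\'er--Wold device. Another route is through the central limit theorem for sampling without replacement \citep{Hajek60,LD} or its stratified extensions \citep{Tuv}. In both cases most of the work lies in the results that are quoted.

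Three earlier ideas lie behind the present proof. \citet{Hajek61} represented a random permutation by the ranks of an independent sample, and so approximated a linear permutation statistic in mean square by a sum of independent terms. This is the closest precedent, and our coupling is a version of his; \citet{MN} used his theory to obtain conditional limit theorems. \citet{BF} deduced the consistency of the bootstrap from the closeness of two distributions in the Mallows metric, which for two samples of equal size is the root mean square distance between their order statistics. Finally, \citet{CR} compared permuted data with a sample from the mixture of the two arms. Their mixture sample reuses the observations and therefore depends on them.

In this paper, we approximate the whole permuted data set by a mixture sample that is \emph{independent of the data}. Conditioning on the data has no effect on such a sample, and the sample satisfies the null hypothesis. The theorem of \citet{Xu} thereby reduces to the classical null limit. We claim no novelty for the individual tools; the contribution is this reduction.

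Section \ref{sec-2} fixes the notation for classical designs. Section \ref{sec-3} describes the permutation test and states the results. Section \ref{sec-4} compares the argument with earlier ones, and Section \ref{sec-5} concludes. Complete proofs follow in the supplementary material.

\section{Classical group sequential designs}\label{sec-2}

We work in the setting of \citet{Xu}. Stage $k=1,\ldots,K$ contributes $m_k\geq1$ observations to the treatment arm and $n_k\geq1$ to the control arm, with a fixed ratio $m_k/n_k=\gamma>0$. Put
\[
N_k=m_k+n_k,\qquad p=\frac{\gamma}{\gamma+1},\qquad q=1-p,
\]
so that $m_k=pN_k$ and $n_k=qN_k$. A tilde marks a cumulative size, as in $\widetilde N_k=N_1+\cdots+N_k$.

All observations are independent. The two arms have distribution functions $F_1$ and $F_2$, with means $\mu_1,\mu_2$ and finite variances $\sigma_1^2,\sigma_2^2$. Ties are allowed. The data of stage $k$ are $Z_k=(Z_{k,1},\ldots,Z_{k,N_k})$, where the first $m_k$ positions belong to the treatment arm, and $Z=(Z_1,\ldots,Z_K)$.

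For any array $z$ of this shape, let $\widehat\mu_{1,k}(z),\widehat\mu_{2,k}(z)$ and $\widehat\sigma^2_{1,k}(z),\widehat\sigma^2_{2,k}(z)$ be the sample means and unbiased sample variances of the two arms over the first $k$ stages. The Welch statistic is $S_k(z)=T_k(z)/s_k(z)$, where
\begin{align*}
T_k(z)&=(pq\widetilde N_k)^{1/2}\{\widehat\mu_{1,k}(z)-\widehat\mu_{2,k}(z)\},\\
s_k(z)&=\{q\widehat\sigma^2_{1,k}(z)+p\widehat\sigma^2_{2,k}(z)\}^{1/2}.
\end{align*}
Its value when $s_k(z)=0$ is immaterial, and we take it to be $0$. We write $S(z)$ and $T(z)$ for the corresponding vectors in $\mathbb R^K$.

The sample sizes depend on an index $n\to\infty$, and it is assumed that
\begin{equation}\label{info}
\left[n\,\var\{\widehat\mu_{1,k}(Z)-\widehat\mu_{2,k}(Z)\}\right]^{-1}\rightarrow\mathcal I_k^*\in(0,\infty),\qquad k=1,\ldots,K.
\end{equation}
The estimated information $\widehat{\mathcal I}_k=pq\widetilde N_k/s_k(Z)^2$ then satisfies $\widehat{\mathcal I}_k/n\pto\mathcal I_k^*$. Under $H_0:\mu_1=\mu_2$, the classical limit of $S(Z)$ is
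\[
Q=N(0_K,\Sigma),\qquad
\Sigma_{ij}=\left(\mathcal I^*_{\min\{i,j\}}/\mathcal I^*_{\max\{i,j\}}\right)^{1/2}.
\]

To test $H_0$ against $H_1:\mu_1>\mu_2$ at level $\alpha\in(0,1)$, one fixes a maximum information $\mathcal I_{\max}$, which may depend on $n$, and a non-decreasing spending function $f$ with $f(0)=0$ and $f(t)=\alpha$ for $t\geq1$ \citep{LanDeMets}. The level spent by stage $k$ is $\widehat a_k=f(\widehat{\mathcal I}_k/\mathcal I_{\max})$ for $k<K$, and $\widehat a_K=\alpha$. For $c\in[-\infty,\infty]^K$ let
\[
C_k(c)=\{x\in\mathbb R^K:x_1<c_1,\ldots,x_k<c_k\},\qquad C_0(c)=\mathbb R^K.
\]
The classical test is $\varphi_n=\mathbb I\{S(Z)\notin C_K(c)\}$, where $c$ solves the spending equations. In cumulative form these read
\begin{equation}\label{spend}
Q\{C_k(c)\}=1-\widehat a_k+o_p(1),\qquad k=1,\ldots,K.
\end{equation}
The error term allows, for example, for an estimated $\Sigma$.

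\section{The studentized permutation test}\label{sec-3}

Let $\tau_k$ be a uniform random permutation of $\{1,\ldots,N_k\}$, with $\tau_1,\ldots,\tau_K$ and $Z$ independent. The stage-wise permuted array $Z^\tau$ has entries $Z_{k,\tau_k(i)}$, and the permutation distribution is
\[
Q_n^\tau=\mathcal L\{S(Z^\tau)\mid Z\}.
\]
For two laws on $\mathbb R^K$, let $\rho(P,P')$ be the supremum of $|\int g\,dP-\int g\,dP'|$ over all $1$-Lipschitz functions $g:\mathbb R^K\to[0,1]$. This distance metrizes weak convergence \citep[Section 11.3]{Dudley}. The main result is Theorem 1 of \citet{Xu}.

\begin{theorem}\label{thm-1}
Assume (\ref{info}). Whatever the values of $\mu_1$ and $\mu_2$, the permutation distribution converges weakly in probability to $N(0_K,\Sigma)$, that is,
\[
\rho(Q_n^\tau,Q)\pto0.
\]
\end{theorem}

Since the limit is fixed, any other metric for weak convergence gives the same statement. No moments beyond the second are needed, and $\Sigma$ may be singular.

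The idea of the proof is as follows. Sorting a list before shuffling it does not change the law of the result. Once sorted, the data of a stage are close to a sorted independent sample from $H=pF_1+qF_2$. If both lists are shuffled by the same permutation they remain close, and the second becomes an i.i.d.\ sample again.

The permutation test is $\varphi_n^\tau=\mathbb I\{S(Z)\notin C_K(c^\tau)\}$, where
\begin{equation}\label{spend-tau}
Q_n^\tau\{C_k(c^\tau)\}=1-\widehat a_k+o_p(1),\qquad k=1,\ldots,K.
\end{equation}
Exact solutions need not exist, because $Q_n^\tau$ is discrete. By Theorem \ref{thm-1} the largest atom of each marginal is $o_p(1)$, so the error term allows rounding in either direction.

In their analysis of this test, \citet{Xu} treat the classical critical values as constants. We make the underlying condition explicit:
\begin{equation}\label{stable}
\var(\widehat a_k)\to0,\qquad k=1,\ldots,K.
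\end{equation}
It holds for every $f$ if non-random information fractions are used. It also holds for every continuous $f$, including the Pocock and O'Brien--Fleming types, because $u\mapsto f(e^u)$ is then bounded and uniformly continuous and $\log\widehat{\mathcal I}_k-\log(n\mathcal I_k^*)\pto0$. Remark \ref{rem} in the supplementary material shows that it cannot simply be omitted.

\begin{theorem}\label{thm-2}
Assume (\ref{info})--(\ref{stable}).

(i) If $\mu_1=\mu_2$, then $E(\varphi_n^\tau)\to\alpha$ and $E|\varphi_n-\varphi_n^\tau|\to0$.

(ii) If $\mu_1>\mu_2$, then $E(\varphi_n^\tau)\to1$. If $\mu_1<\mu_2$, then $E(\varphi_n^\tau)\to0$.
\end{theorem}

Theorem 2(ii) of \citet{Xu} gives the limit $1$ whenever $\mu_1\neq\mu_2$. For the one-sided test this has to be corrected as above. For the two-sided test, in which $|x_j|$ replaces $x_j$ in the definition of $C_k(c)$, our proof gives (i) and the limit $1$ for all $\mu_1\neq\mu_2$.

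\section{Comparison with earlier proofs}\label{sec-4}

A proof of Theorem \ref{thm-1} has to deal with the numerators, the denominators and the conditioning on the data. Table \ref{tab} shows how this is done in \citet{Xu}, in the finite population route, and here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of Theorem \ref{thm-1}}\label{tab}
\medskip
\begin{tabular}{lp{3.3cm}p{3.5cm}p{3cm}}
\toprule
 & \citet{Xu} & Finite populations & This paper\\
\midrule
Numerators & Theorem 2.1 of \citet{CR} & H\'ajek's coupling and the Lindeberg--Feller theorem & Lemma \ref{lem-sort} and a variance identity\\
\addlinespace
Denominators & Theorem 3.7.1 of \citet{VW} & A law of large numbers for sampling without replacement & Lemma \ref{lem-sort} and the triangle inequality\\
\addlinespace
Conditioning & Modified Cram\'er--Wold device and subsequences & Verification of the hypotheses for the realized data & Independence\\
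\bottomrule
\end{tabular}
\end{table}

The finite population route is the simplest earlier one known to us. It applies Theorem 1 and Proposition 1 of \citet{LD} to each stage. Written out in full, it fixes the data, couples each numerator to a sum of independent terms, and applies the central limit theorem for triangular arrays. It then needs a separate limit theorem for the permuted variances, and a proof that the random data meet the hypotheses of both theorems. These later steps arise because the approximating sum still depends on the data.

In our proof the coupling is the only step. The approximating array is i.i.d.\ from a fixed distribution, so there is no Lindeberg condition to check and no conditional limit to take. Its behaviour is the classical null limit of Section \ref{sec-2}, which is needed for the design in any case and which we reprove for completeness.

\section{Concluding remarks}\label{sec-5}

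Stage-wise permutation reproduces the classical limit because the permuted data are close in mean square to an independent trial in which both arms have distribution $H$. This also explains why the correlation between analyses is preserved, and why the null hypothesis plays no part in Theorem \ref{thm-1}.

The argument uses the fact that the observations are real-valued and drawn from fixed distributions. It does not replace the general limit theorems for arbitrary finite populations, and it does not address the small-sample advantage seen in the simulations of \citet{Xu}.

\section*{Supplementary material}

The proofs of both theorems are given below.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The proofs}

We first express (\ref{info}) in terms of sample sizes. The variance in (\ref{info}) equals $\sigma^2/(pq\widetilde N_k)$, where $\sigma^2=q\sigma_1^2+p\sigma_2^2$. Hence $\sigma^2>0$ and, with $t_k=\sigma^2\mathcal I_k^*/(pq)$,
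\begin{equation}\label{sizes}
\widetilde N_k/n\to t_k\in(0,\infty),\qquad \Sigma_{ij}=\frac{\min(t_i,t_j)}{(t_it_j)^{1/2}}.
\end{equation}
Next, put $e_{j,i}=q$ for $i\leq m_j$ and $e_{j,i}=-p$ for $m_j<i\leq N_j$. Then $\sum_ie_{j,i}=0$, $\sum_ie_{j,i}^2=pqN_j$, and
\begin{equation}\label{linear}
T_k(z)=(pq\widetilde N_k)^{-1/2}\sum_{j=1}^kL_j(z),\qquad L_j(z)=\sum_{i=1}^{N_j}e_{j,i}z_{j,i}.
\end{equation}

The first lemma is the classical null limit. It involves no permutations.

\begin{lemma}\label{lem-null}
Let the sample sizes satisfy (\ref{sizes}), and let the two arms have any distributions with equal means and $0<\sigma^2<\infty$. Then $T(Z)\dto N(0_K,\sigma^2\Sigma)$ and $s_k(Z)\pto\sigma$ for each $k$. Consequently $S(Z)\dto Q$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem-null}.}
We may take the common mean to be zero. The $L_j(Z)$ are independent. Each is a difference of two independent sums of centred i.i.d.\ variables and has variance $pqN_j\sigma^2$. With $t_0=0$, it follows that
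\[
(pqn)^{-1/2}L_j(Z)\dto N\{0,\sigma^2(t_j-t_{j-1})\},
\]
by the central limit theorem if $t_j>t_{j-1}$ and by Chebyshev's inequality otherwise. By (\ref{linear}), the limit of $T(Z)$ is centred normal with covariances $\sigma^2\min(t_i,t_j)/(t_it_j)^{1/2}$. The law of large numbers gives $s_k(Z)\pto\sigma$.
\hfill$\square$

\medskip

Now let $V$ be an array of the same shape as $Z$, independent of $(Z,\tau)$, with i.i.d.\ entries from $H=pF_1+qF_2$. The variance $\sigma_0^2$ of $H$ is finite, and $\sigma_0^2\geq p\sigma_1^2+q\sigma_2^2>0$. Write $Z_{k,(i)}$ and $V_{k,(i)}$ for the $i$th smallest entries of stage $k$.

\begin{lemma}\label{lem-sort}
For each $k$, we have $E\sum_{i=1}^{N_k}(Z_{k,(i)}-V_{k,(i)})^2=o(n)$.
\end{lemma}

This is a form of the familiar convergence of empirical measures in the Mallows metric, and (\ref{transport}) below is a known bound for that metric; see \citet{BF} and \citet{BL}. We prove both directly.

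\medskip

\noindent\textit{Proof of Lemma \ref{lem-sort}.}
Let $A(x)$ and $B(x)$ count the entries of $Z_k$ and of $V_k$ that are at most $x$. Then $Z_{k,(i)}\leq x$ if and only if $i\leq A(x)$, and likewise for $V$. So exactly $|A(x)-B(x)|$ of the $N_k$ intervals $[a,b)$ with endpoints $Z_{k,(i)}$ and $V_{k,(i)}$ contain $x$. Also $(b-a)^2\leq4\int_a^b|x|\,dx$, since for a given length the integral is smallest when the interval is centred at zero. Summing over the intervals gives
\begin{equation}\label{transport}
\sum_i(Z_{k,(i)}-V_{k,(i)})^2\leq4\int|x|\,|A(x)-B(x)|\,dx.
\end{equation}

Both counts are sums of $N_k$ independent indicators, and both have mean $m_kF_1(x)+n_kF_2(x)=N_kH(x)$. Their variances are at most $N_k/4$, so $E|A(x)-B(x)|\leq N_k^{1/2}$. Bounding $|A-B|$ by $A+B$ and by $(N_k-A)+(N_k-B)$ also gives $E|A(x)-B(x)|\leq2N_kh(x)$, where $h=\min(H,1-H)$. Therefore
\[
\frac1nE\sum_i(Z_{k,(i)}-V_{k,(i)})^2\leq4\int|x|\min\left\{\frac{N_k^{1/2}}n,\ \frac{2N_k}n\,h(x)\right\}dx.
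\]
The right-hand side tends to zero by dominated convergence, because $N_k/n$ is bounded and $\int|x|h(x)\,dx\leq\frac12\int x^2\,dH(x)<\infty$.
\hfill$\square$

\medskip

\noindent\textit{Proof of Theorem \ref{thm-1}.}
Shuffle the two sorted arrays by the same permutations:
\[
Z'_{k,i}=Z_{k,(\tau_k(i))},\qquad W_{k,i}=V_{k,(\tau_k(i))},\qquad D=Z'-W.
\]
The law of a uniformly shuffled list is exchangeable and does not depend on the initial order of the list. This has three consequences.
\begin{enumerate}
\item[(a)] Given $Z$, the array $Z'$ has the same law as $Z^\tau$.
\item[(b)] The array $W$ has the law of $V^\tau$, so its entries are i.i.d.\ from $H$. As a function of $(V,\tau)$, it is independent of $Z$.
\item[(c)] The entries of $D$ are exchangeable within each stage. Their total sum of squares satisfies $E\|D\|^2=o(n)$, by Lemma \ref{lem-sort}.
\end{enumerate}

For the numerators, exchangeability and $\sum_{i\neq l}e_{j,i}e_{j,l}=-\sum_ie_{j,i}^2=-pqN_j$ give
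\[
E\{L_j(D)^2\}=pqN_j\{E(D_{j,1}^2)-E(D_{j,1}D_{j,2})\}\leq2pqN_jE(D_{j,1}^2)\leq E\|D\|^2.
\]
By (\ref{linear}) and (c), $T(Z')-T(W)=T(D)\pto0$.

For the denominators, $s_k(z)$ is the Euclidean norm of a linear function of $z$, and centring does not increase a sum of squares. Hence
\[
|s_k(Z')-s_k(W)|^2\leq s_k(D)^2\leq\frac{\|D\|^2}{\min(\widetilde m_k,\widetilde n_k)-1}\pto0.
\]

By (b), Lemma \ref{lem-null} applies to $W$, with both arms distributed as $H$. Thus $T(W)$ is bounded in probability, $s_k(W)\pto\sigma_0>0$, and $S(W)\dto Q$. Together with the two preceding bounds, this gives $S(Z')-S(W)\pto0$.

Finally, given $Z$, the vector $S(Z')$ has law $Q_n^\tau$ by (a), while $S(W)$ keeps its unconditional law $P_n$ by (b). The definition of $\rho$ yields
\[
\rho(Q_n^\tau,P_n)\leq E\left[\min\{1,\|S(Z')-S(W)\|\}\mid Z\right].
\]
The expectation of the right-hand side tends to zero, and $\rho(P_n,Q)\to0$. Hence $\rho(Q_n^\tau,Q)\pto0$.
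\hfill$\square$

\medskip

\noindent\textit{Proof of Theorem \ref{thm-2}.}
It suffices to find, in every subsequence, a further subsequence along which the claims hold. By (\ref{stable}) we may therefore assume that $\widehat a_k\pto a_k$ for constants $a_k$, with $a_K=\alpha$.

We use P\'olya's theorem: weak convergence to a law with continuous marginals is uniform over the orthants $C_k(c)$. By Theorem \ref{thm-1}, we may thus replace $Q_n^\tau$ by $Q$ in (\ref{spend-tau}). So the boundaries of both tests are random vectors $c$ with
\begin{equation}\label{both}
Q\{C_k(c)\}\pto1-a_k,\qquad k=1,\ldots,K.
\end{equation}
Below, $c$ is any random vector with this property.

(i) The map $b\mapsto(Q\{C_k(b)\})_{k\leq K}$ is continuous on the compact set $[-\infty,\infty]^K$, so its range is closed. By (\ref{both}), there is a fixed $b$ with $Q\{C_k(b)\}=1-a_k$ for all $k$. Define
\begin{align*}
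g_k(u)&=Q\{x\in C_{k-1}(b):x_k<u\},\\
R_k&=\{x\in C_{k-1}(b):\min(b_k,c_k)\leq x_k<\max(b_k,c_k)\}.
\end{align*}
The function $g_k$ is continuous and non-decreasing. If $x$ lies in exactly one of $C_k(b)$ and $C_k(c)$, then $x\in R_j$ for the first $j\leq k$ with $x_j\geq\min(b_j,c_j)$. Applying this with $k-1$ in place of $k$ gives
\[
Q(R_k)=|g_k(c_k)-g_k(b_k)|\leq|Q\{C_k(c)\}-(1-a_k)|+\sum_{j<k}Q(R_j).
\]
By induction, $Q(R_k)\pto0$. For each $\varepsilon>0$, the set $R_k$ is therefore contained, with probability tending to one, in the fixed rectangle
\[
\{x\in C_{k-1}(b):|g_k(x_k)-g_k(b_k)|\leq\varepsilon\}.
\]
This rectangle is a continuity set of $Q$ with measure at most $2\varepsilon$. Under $H_0$, Lemma \ref{lem-null} then gives $\pr\{S(Z)\in R_k\}\to0$. So, with probability tending to one, both tests equal $\mathbb I\{S(Z)\notin C_K(b)\}$, whose expectation tends to $\alpha$.

(ii) Let $c_*=\min_kc_k$, and let $\Phi$ be the distribution function of each marginal of $Q$. Then
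\[
1-K\{1-\Phi(c_*)\}\leq Q\{C_K(c)\}\leq\Phi(c_*).
\]
The middle term tends in probability to $1-\alpha\in(0,1)$, so $c_*$ lies in a fixed bounded interval with probability tending to one. The law of large numbers gives $n^{-1/2}S_k(Z)\pto(\mathcal I_k^*)^{1/2}(\mu_1-\mu_2)$ for every $k$. The test rejects when all $S_k(Z)\geq c_*$ and does not reject when all $S_k(Z)<c_*$, which proves (ii).

For the two-sided test, apply the same argument to the coordinatewise absolute values. Their limit law again has identical continuous marginals, and $|S_k(Z)|\pto\infty$ whenever $\mu_1\neq\mu_2$.
\hfill$\square$

\begin{remark}\label{rem}\normalfont
Theorem \ref{thm-2}(i) can fail without (\ref{stable}). Take $K=2$, $m_k=n_k=\mathcal I_{\max}=n$, $F_1=\mathrm{Exp}(1)$, $F_2=N(1,1)$ and $f(t)=\alpha\mathbb I\{t\geq1/2\}$. The whole level is spent at stage 1 if $G_n=n^{1/2}(\widehat\sigma_{1,1}^2+\widehat\sigma_{2,1}^2-2)\leq0$, and at stage 2 otherwise. The vector $(G_n,S_1,S_2)$ has a centred normal limit $(G,U_1,U_2)$. Since $F_1$ has third central moment $2$, we have $\cov(G,U_1)=2^{1/2}$ and $\cov(G,U_2)=1$. With $u=\Phi^{-1}(1-\alpha)$,
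\[
E(\varphi_n)\to\alpha-\pr(G>0,U_1\geq u)+\pr(G>0,U_2\geq u)<\alpha,
\]
because a bivariate normal orthant probability increases strictly with the correlation. The two conclusions of (i) therefore cannot both hold. Theorem \ref{thm-1} is unaffected.
\end{remark}

\end{document}
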